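# Computable convergence bounds for time-inhomogeneous Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyn and Tweedie showed that a drift inequality $PV\le\lambda V+b\mathbb 1_C$, together with a strongly aperiodic minorization on $C$, bounds the convergence time of a Markov chain by a polynomial in the constants involved. Their argument is spectral, and needs the same kernel at every step.

Here the kernel may change at every step, provided that all the kernels satisfy the same drift and minorization conditions. Let $\delta$ be the minorization constant, $\beta$ the aperiodicity constant, and $N$ the least integer with $\lambda^{N-1}b/(1-\lambda)\le 1/64$. If the invariant laws of consecutive kernels differ by at most $\varepsilon$ in total variation, we prove that the initial state is forgotten at rate $e^{-n/T}$, where

$$T=34000\,\frac{N^3}{\delta\beta}\Big(1+100\,\frac{\varepsilon N^2}{\delta\beta}\Big)^{2N}.$$

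The kernels need be neither reversible nor close to one another. A common invariant law is thus enough for a polynomial bound. Conversely, for $b\ge 64/(1-\lambda)$, $N\ge100$, $\beta\le1/4$ and $\varepsilon\le N^{-2}$, we construct chains which need a time of the same form, with other absolute constants in the prefactor and the exponent.

For lazy kernels with a common invariant law, the method also bounds the mixing time by a constant times the square of the hitting time of large sets, with no minorization.

KEYWORDS: drift conditions, geometric ergodicity, time-inhomogeneous chains, Harnack inequality, hitting times, annealing, adaptive MCMC

RUNNING HEAD: Bounds for Inhomogeneous Chains

## 1 Bounds for Inhomogeneous Chains

Let $\Phi=\{\Phi_n\}$ be a Markov chain on a space $\mathsf X$ with a countably generated $\sigma$-field, which moves from time $n$ to time $n+1$ according to a kernel $P_n$. We write $P^{k,n}=P_kP_{k+1}\cdots P_{n-1}$, and $\mathsf P_{k,x}$ for the law of the chain started at $x$ at time $k$. For a signed measure $\mu$ and a function $V:\mathsf X\to[1,\infty)$, put

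$$\|\mu\|=\sup_{|f|\le1}|\mu(f)|,\qquad \|\mu\|_V=\sup_{|f|\le V}|\mu(f)|.$$

Our basic hypotheses are those of Meyn and Tweedie [11], in the slightly wider form of Baxendale [2], imposed on each kernel. The first is that for some set $C$ and constants $0<\lambda<1$, $b<\infty$,

$$P_nV\le\lambda V+b\mathbb 1_C,\qquad n\ge0. \tag{1}$$

The second is that for probability measures $\nu_n$ and constants $0<\beta\le\delta\le1$,

$$P_n(x,\cdot)\ge\delta\nu_n(\cdot)\quad (x\in C),\qquad \delta\nu_n(C)\ge\beta. \tag{2}$$

In [11] the minorizing measure is concentrated on $C$, so that $\beta=\delta$. The set $C$ need not be large, and may be a single point.

Write $B=b/(1-\lambda)$. Iterating (1) gives

$$P^{k,n}V\le\lambda^{n-k}V+(1-\lambda^{n-k})B, \tag{3}$$

and in particular $B\ge1$. The time scale of the drift is

$$N:=\min\{n:\lambda^{n-1}B\le1/64\}\ \ge2 . \tag{4}$$

Since $V\ge1$, it also follows from (1) that

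$$\mathsf P_{k,x}(\Phi_n\notin C\text{ for }k\le n<k+N)\le\lambda^NV(x). \tag{5}$$

Our aim is to find how long such a chain can remember its starting point. Four lines of earlier work bear on this.

Firstly, when $P_n$ does not depend on $n$, polynomial bounds were found in [11] and sharpened by Baxendale [2] and Bednorz [3]. All three papers study a renewal generating function near the unit circle. A varying sequence of kernels has no such function.

Secondly, coupling arguments [7, 19] do extend to varying kernels, as shown by Douc, Moulines and Rosenthal [6]; see also [9, 22]. They need a drift condition for a pair of chains. When this is derived from (1), one needs a minorization on a sublevel set of $V$ of height comparable to $B$, which is much more than (2). One can manufacture it by holding one copy in $C$ until the other arrives, but this costs a factor $\beta^N$.

Thirdly, Saloff-Coste and Zúñiga [20, 21] exploit a common or stable invariant law through the singular values of the individual kernels. Under (1) and (2) these need carry no information, since there may be no spectral gap in $L^2$ [8]. For lazy walks on finite time-varying graphs, it is known that a common invariant law can separate polynomial from exponential behaviour [1, 14].

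Finally, for a fixed finite chain, Peres and Sousi [17] and Oliveira [15] identify the hitting time of large sets with an averaged mixing time, and with the mixing time itself in the lazy reversible case.

We show that the polynomial character of the theorem in [11] comes from the invariant law, and does not need homogeneity in time. We also find how fast that law may move before the polynomial bound is lost, and what replaces it. To our knowledge no polynomial bound was previously available for inhomogeneous chains under (1), (2) and a common invariant law.

Section 2 states the results, Sections 3–9 prove them, and Section 10 gives applications.

## 2 Computable Bounds

We begin with a single point $C=\{\alpha\}$ and a fixed invariant law, where the constants are small.

**Theorem 2.1** *Suppose that (1) holds with $C=\{\alpha\}$, that $P_n(\alpha,\{\alpha\})\ge\beta>0$, and that a probability $\pi$ satisfies $\pi P_n=\pi$ for all $n$. Put*

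$$\zeta=\frac{\pi(V\mathbb 1_{C^c})}{\beta\,\pi(C)^2}\le\frac{B^2}{\beta},\qquad \rho=1-\frac{1-\lambda}{1+\zeta}. \tag{6}$$

*Then $\|P^{0,n}(x,\cdot)-\pi\|_V\le RV(x)\rho^n$ for all $x$ and $n$, with $R=(1+\zeta)(1+V(\alpha))(1+\pi(V))$.*

In general there is no limit law, and we compare two starting points. Say that the chain *forgets in time $T$* if for all $x,y$ and $k\le n$,

$$\|P^{k,n}(x,\cdot)-P^{k,n}(y,\cdot)\|\le3\Big[1+\frac{V(x)+V(y)}{B}\Big]e^{-(n-k)/T}, \tag{7}$$

$$\|P^{k,n}(x,\cdot)-P^{k,n}(y,\cdot)\|_V\le2\big[BT+V(x)+V(y)\big]e^{-(n-k)/T}. \tag{8}$$

Under (1) and (2), each $P_n$ taken alone is geometrically ergodic, with a unique invariant probability $\pi_n$ [10, Theorem 15.0.1]. The next two theorems are the main results.

**Theorem 2.2** *Suppose that (1) and (2) hold, and let $\varepsilon=\min\{N^{-2},\ \sup_n\|\pi_{n+1}-\pi_n\|\}$. Then the chain forgets in time*

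$$T=34000\,\frac{N^3}{\delta\beta}\Big(1+100\,\frac{\varepsilon N^2}{\delta\beta}\Big)^{2N}. \tag{9}$$

**Theorem 2.3** *There is an absolute constant $c>0$ with the following property. Let $b\ge64/(1-\lambda)$, $N\ge100$, $0<\beta\le\min(\delta,1/4)$ and $0\le\varepsilon\le N^{-2}$. Then there is a chain on a finite space satisfying (1) and (2), with $V\le B$ and $\sup_n\|\pi_{n+1}-\pi_n\|\le\varepsilon$, and there are states $x,y$, such that*

$$\|P^{0,n}(x,\cdot)-P^{0,n}(y,\cdot)\|\ge\frac32\quad\text{whenever}\quad n\le c\,\frac{N^3}{\delta\beta}\Big(1+\frac{\varepsilon N^2}{\delta\beta}\Big)^{cN}. \tag{10}$$

By (7), the distance in (10) is below $3/2$ once $n\ge2T$. In the range of Theorem 2.3 the worst case is therefore determined, apart from absolute constants in the prefactor and the exponent. There are three regimes.

- If $\varepsilon\le\delta\beta/N^3$, the worst time is of order $N^3/(\delta\beta)$. The example for $\varepsilon=0$ is homogeneous, so changing the kernel costs at most a constant factor.
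- If $\delta,\beta$ are fixed and $\varepsilon=N^{a-3}$ with $0<a\le1$, the logarithm of the worst time is of order $N^a$.
- If the invariant laws are unrestricted, that logarithm is of order $N\log(1/\beta)$. No method which ignores these laws can avoid an exponential loss.

For a single kernel with $\beta=\delta$, the factor $\delta^{-2}$ in (9) compares with $\delta^{-13}$ in equation (27) of [11]. The numerical constant in (9) is crude.

Theorem 2.2 follows from a result which needs neither strong aperiodicity nor exact invariance. Suppose that for some $m\ge1$, some $\delta,\beta\in(0,1]$ and probability measures $\nu_n$,

$$P^{n,n+m}(x,\cdot)\ge\delta\nu_n(\cdot),\qquad P^{n,n+m+1}(x,\cdot)\ge\delta\beta\,\nu_{n+1}(\cdot),\qquad x\in C,\ n\ge0. \tag{11}$$

Condition (2) implies (11) with $m=1$. Suppose also that there are probability measures $\pi_n$, not necessarily invariant, with

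$$\pi_n(C)\ge p>0,\qquad\|\pi_nP_n-\pi_{n+1}\|\le\varepsilon,\qquad n\ge0. \tag{12}$$

**Theorem 2.4** *Suppose that (1), (11) and (12) hold, with $\varepsilon\le p\delta/(200mN)$. Then the chain forgets in time*

$$T=34000\,T_0\Big(1+100\,\frac{\varepsilon T_0}{N}\Big)^{2N},\qquad T_0:=\frac{mN^2}{p\delta\beta}. \tag{13}$$

The drift here is still a one-step condition. We do not claim that the dependence on $m$ is optimal.

Some condition such as (12), with $\varepsilon$ small, is necessary. On $\{0,\dots,4\}$ let every $x\ge1$ move to $x-1$. Let $0$ move to $3$ at even times, and to $2$ or $4$ with equal probability at odd times. Then (1) holds with $V(x)=2^x$ and $C=\{0\}$. Also (11) holds with $m=1$, $\delta=1/2$, $\beta=1$, where $\nu_n$ is concentrated at $3$ for even $n$ and at $2$ for odd $n$. Yet the chains started from $0$ and $2$ are deterministic and never meet.

The last two theorems each discard one of the basic hypotheses. The first has no small set.

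**Theorem 2.5** *Suppose that $P_nV\le\lambda V+b$, and that $P_nf\ge\beta f$ for all $f\ge0$, where $\beta>0$. Let $\pi_n$ be an invariant probability for $P_n$. Let $H$ be an integer with $\lambda^H\le1/4$ such that*

$$\mathsf P_{k,x}(\Phi_n\in A\text{ for some }k\le n<k+H)\ge\tfrac12\quad\text{whenever }\pi_k(A)\ge\tfrac14,\ V(x)\le16B. \tag{14}$$

*If $\sup_n\|\pi_{n+1}-\pi_n\|\le\varepsilon\le1/(4H)$, then the chain forgets in time*

$$T=23000\,\frac{H^2}{\beta}\Big(1+32\,\frac{\varepsilon H}{\beta}\Big)^{2H}.$$

One may take $V\equiv1$, $\lambda=1/4$, $b=3/4$, which makes the drift condition empty. Suppose then that $\pi_n\equiv\pi$ and that $H$ is the least integer satisfying (14). Let $t_{\rm mix}$ be the least $t$ with $\|P^{k,k+t}(x,\cdot)-\pi\|\le1/4$ for all $k,x$. We obtain

$$\frac{H-1}{6}\le t_{\rm mix}\le10^5\,\frac{H^2}{\beta}. \tag{15}$$

The upper bound follows from (7). For the lower bound, each run of $t_{\rm mix}$ steps ends in $A$ with probability at least $1/8$, and $(7/8)^6<1/2$. The square is needed even for one kernel, as the lazy rotation of a cycle shows (see [5]). Neither constant in (15) depends on the state space.

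The second has no drift. It is an inhomogeneous form of Orey's ergodic theorem [16].

**Theorem 2.6** *Suppose that (11) holds, and that $\liminf_n\mu_0P^{0,n}(C)>0$ for some initial law $\mu_0$. If $C$ is almost surely visited infinitely often from each of the initial laws $\mu,\mu'$, then $\|\mu P^{0,n}-\mu'P^{0,n}\|\to0$.*

*In particular, suppose that (11) holds and that all the kernels preserve a probability $\pi$ with $\pi(C)>0$. Then $\|P^{k,n}(x,\cdot)-\pi\|\to0$ for all $k,x$ if and only if $C$ is reached almost surely under every $\mathsf P_{k,x}$.*

## 3 Bounding chains with an atom

We first record some standard consequences of the drift; compare Proposition 4.3 of [11].

**Lemma 3.1** *If $PV\le\lambda V+b\mathbb 1_C$ and $\pi$ is an invariant probability for $P$, then $\pi(V)\le B\pi(C)$ and $\pi(C)\ge\max(1/B,1/N)$.*

PROOF For every $r$ we have $\pi(V\wedge r)=\pi P^n(V\wedge r)\le\pi((\lambda^nV+B)\wedge r)$. Letting $n\to\infty$ and then $r\to\infty$ gives $\pi(V)\le B$. We may now integrate the drift inequality, and get $1\le\pi(V)\le B\pi(C)$.

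By Jensen's inequality,
$$P\log V\le\log V+\log\lambda+\mathbb 1_C\log(1+b/\lambda).$$
Since $B\ge1$, we have $1+b/\lambda\le B/\lambda\le\lambda^{-N}$. Integration gives $N\pi(C)\ge1$. □

Section 5 of [11] bounds the variation of a renewal sequence by applying Kac's theorem to two independent copies. We keep the two copies, and use them to build one seminorm which every admissible kernel contracts.

**Proof of Theorem 2.1:** The inequality in (6) follows from Lemma 3.1. For $f$ bounded by a multiple of $V$, define

$$\omega(f)=\sup_{x\ne\alpha}\frac{|f(x)-f(\alpha)|}{V(x)},\qquad G(f)=\frac12\iint|f(x)-f(y)|\,\pi(dx)\pi(dy).$$

Let $P$ be any of the kernels, and put $\Delta=|Pf(\alpha)-f(\alpha)|$. For $x\ne\alpha$ we have $|Pf(x)-f(\alpha)|\le\lambda V(x)\omega(f)$, so

$$\omega(Pf)\le\lambda\omega(f)+\Delta. \tag{16}$$

Let $X,Y$ be independent with laws $P(x,\cdot)$ and $P(y,\cdot)$. By the invariance of $\pi$,

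$$G(f)-G(Pf)=\frac12\iint\Big\{\mathsf E|f(X)-f(Y)|-|Pf(x)-Pf(y)|\Big\}\pi(dx)\pi(dy).$$

The integrand is non-negative. At $x=y=\alpha$, restricting to the event that exactly one of $X,Y$ equals $\alpha$ shows that it is at least $2\beta\,\mathsf E|f(Y)-f(\alpha)|\ge2\beta\Delta$. Hence

$$G(Pf)\le G(f)-\beta\pi(C)^2\Delta. \tag{17}$$

Put $|f|_*=\omega(f)+G(f)/(\beta\pi(C)^2)$. Since
$$G(f)\le\pi(|f-f(\alpha)|)\le\omega(f)\pi(V\mathbb 1_{C^c}),$$
we have $\omega(f)\le|f|_*\le(1+\zeta)\omega(f)$. By (16) and (17),

$$|Pf|_*\le|f|_*-(1-\lambda)\omega(f)\le\rho|f|_*.$$

If $|f|\le V$ then $\omega(f)\le1+V(\alpha)$. So $g=P^{0,n}f$ satisfies $\omega(g)\le(1+\zeta)(1+V(\alpha))\rho^n$. Finally $\pi(g)=\pi(f)$, and $|g(x)-\pi(g)|\le\omega(g)(V(x)+\pi(V))$. □

## 4 Bounding the rate by a single overlap

The remaining quantitative bounds reduce to one block of time. This reduction is the argument of Hairer and Mattingly [7], which we give in order to fix the constants.

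**Lemma 4.1** *Suppose that $P_nV\le\lambda V+b$. Let $L\ge2$, $\lambda^L\le1/4$ and $0<\kappa\le1/32$. Suppose that for each $k$ and each measurable $g:\mathsf X\to[0,1]$, at least one of $P^{k,k+L}g$ and $P^{k,k+L}(1-g)$ is bounded below by $\kappa$ on $\{V\le8B\}$. Then the chain forgets in time $2L/\kappa$, and hence in any larger time.*

PROOF Let $Q=P^{k,k+L}$. The hypothesis gives $\frac12\|Q(x,\cdot)-Q(y,\cdot)\|\le1-\kappa$ for $x,y\in\{V\le8B\}$. Put $\eta=\kappa/(4B)$ and

$$[f]=\sup_{x,y}\frac{|f(x)-f(y)|}{1+\eta(V(x)+V(y))}.$$

Write $s=V(x)+V(y)$. A maximal coupling of $Q(x,\cdot)$ and $Q(y,\cdot)$, together with (3), gives

$$|Qf(x)-Qf(y)|\le[f]\Big\{\tfrac12\|Q(x,\cdot)-Q(y,\cdot)\|+\eta(s/4+2B)\Big\}.$$

If $s\le8B$, the term in braces is at most $1-\kappa/2+\eta s/4$. If $s>8B$, then $\eta s>2\kappa$, and that term is at most
$$1+\eta s/2\le\frac{1+\kappa}{1+2\kappa}(1+\eta s).$$
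In both cases it is at most $(1-\kappa/2)(1+\eta s)$. Thus $[Qf]\le(1-\kappa/2)[f]$.

Let $j=\lfloor(n-k)/L\rfloor$, $h=P^{k+jL,n}f$ and $T=2L/\kappa$. Then
$$[P^{k,n}f]\le e^{\kappa/2}e^{-(n-k)/T}[h].$$
If $|f|\le1$ then $[h]\le2$, which gives (7). If $|f|\le V$ then $|h|\le V+B$, so $[h]\le1/\eta$. Since $1/\eta\le BT$, this gives (8). □

All our hypotheses are preserved by a shift of time, so we need only check the condition of Lemma 4.1 for $k=0$.

## 5 Bounding the growth of harmonic functions

The difficulty is that two copies of the chain may visit $C$ at different times. We show that the value of a visit to $C$ cannot depend strongly on its timing. As in the work of Nash [13] and Moser [12] on parabolic equations, this comes from the logarithm of a positive solution.

Let $\varphi(t)=t-1-\log t$, which is convex and non-negative on $(0,\infty)$.

**Lemma 5.1** *Suppose that $\|\pi_nP_n-\pi_{n+1}\|\le\varepsilon$ for all $n$. Let $f:\mathsf X\to[e^{-U},1]$, and put $f_n=P^{n,L}f$. Then there are $d_0,\dots,d_{L-1}\ge0$, with sum at most $U(1+L\varepsilon)$, such that*

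$$\iint\pi_k(dx)P^{k,n}(x,dy)\,\varphi\Big(\frac{f_n(y)}{f_k(x)}\Big)\le d_k+\dots+d_{n-1},\qquad0\le k<n\le L. \tag{18}$$

PROOF Put $h_n=-\pi_n(\log f_n)\in[0,U]$ and $d_n=h_{n+1}-h_n+\varepsilon U$. The bound on the sum follows by telescoping.

Since $P^{k,n}f_n=f_k$, the left side of (18) equals $-\pi_kP^{k,n}(\log f_n)-h_k$. Also $\|\pi_kP^{k,n}-\pi_n\|\le(n-k)\varepsilon$. So the left side is at most $h_n-h_k+(n-k)\varepsilon U$, which is (18). The case $n=k+1$ shows that $d_k\ge0$. □

**Lemma 5.2** *If $a,a',r>0$, $0<\beta\le1$ and $0<z\le1/\beta$, then*

$$\varphi(a/r)+\beta\varphi(a'/r)\ge\frac{\beta z}{3}\Big[\log\frac{a'}{a}-\log(1+z)\Big]_+.$$

PROOF Put $s=\log(a'/a)$. The left side is least at $r=(a+\beta a')/(1+\beta)$, where it equals

$$J(s)=(1+\beta)\log\frac{1+\beta e^s}{1+\beta}-\beta s.$$

The function $J$ is convex and non-negative. At $t=\log(1+z)$ its derivative is $\beta z/(1+\beta+\beta z)\ge\beta z/3$. For $s\ge t$ we therefore have $J(s)\ge(\beta z/3)(s-t)$. □

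We now fix the block. With $T_0$ as in (13), let

$$W=\lceil192T_0/N\rceil,\quad L=WN+m,\quad z=\frac1{2N}+100\,\frac{\varepsilon T_0}N,\quad\kappa=\frac1{32}(1+z)^{-2N}. \tag{19}$$

Since $N+m\le mN^2\le T_0$, we have $L\le193T_0$. Divide the times $0,\dots,WN-1$ into $W$ consecutive *windows* of length $N$. Given $g:\mathsf X\to[0,1]$, write $g_n=P^{n,L}g$. Call a window *good for $g$* if

$$\nu_n(g_{n+m})\ge2\kappa\quad\text{for every }n\text{ in the window}.$$

**Proposition 5.3** *Suppose that (11) and (12) hold with $\varepsilon\le p\delta/(200mN)$. Then for one of $g$ and $1-g$, at least $W/4$ windows are good.*

PROOF Replacing $g$ by $1-g$ if necessary, we may assume that at least $W/2$ of the windows $[k,k+N)$ satisfy

$$\nu_{k+N}(g_{k+N+m})\ge\tfrac12. \tag{20}$$

Define $U$ by $e^{-U/2}=\frac14(1+z)^{-N}$, so that $e^{-U}=2\kappa$. Apply Lemma 5.1 to $f=e^{-U}+(1-e^{-U})g$. Put

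$$a_n=\nu_n(f_{n+m})\quad(n\le WN),\qquad D_n=d_n+\dots+d_{n+m}\quad(n<WN).$$

Use (18) from time $n$ to each of the times $n+m$ and $n+m+1$. Restrict the outer integral to $C$, and apply (11) and Jensen's inequality. Adding the two bounds gives

$$2D_n\ge\delta\int_C\pi_n(dx)\Big\{\varphi\Big(\frac{a_n}{f_n(x)}\Big)+\beta\varphi\Big(\frac{a_{n+1}}{f_n(x)}\Big)\Big\}.$$

The assumption on $\varepsilon$ gives $\beta z\le3/4$. So Lemma 5.2 and $\pi_n(C)\ge p$ yield

$$\log\frac{a_{n+1}}{a_n}\le\log(1+z)+E_n,\qquad E_n:=\frac{6D_n}{p\delta\beta z}\ge0. \tag{21}$$

Each $d_j$ occurs in at most $m+1\le2m$ of the $D_n$. Moreover $1+L\varepsilon\le2Nz$. Hence

$$\sum_{n<WN}E_n\le\frac{12mU(1+L\varepsilon)}{p\delta\beta z}\le\frac{24mNU}{p\delta\beta}\le\frac{WU}8.$$

Thus the sum of the $E_n$ exceeds $U/2$ on at most $W/4$ windows. There remain at least $W/4$ windows on which (20) holds and this sum is at most $U/2$.

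Let $[k,k+N)$ be one of them. Since $f\ge g$, we have $a_{k+N}\ge1/2$. Summing (21) shows that for every $n$ in the window,

$$a_n\ge\tfrac12(1+z)^{-N}e^{-U/2}=2e^{-U}.$$

Since $g\ge f-e^{-U}$, it follows that $\nu_n(g_{n+m})\ge e^{-U}=2\kappa$. □

## 6 Bounding aperiodic chains

A regeneration may take a time of order $N/\delta$, whereas Proposition 5.3 compares times only $N$ apart. This is enough, because the chain can attempt a regeneration in many separate good windows.

**Proposition 6.1** *Suppose that (1) and (11) hold, and use the constants (19). If at least $W/4$ windows are good for $g$, then $g_0\ge\kappa$ on $\{V\le8B\}$.*

PROOF Select the first good window and every $(m+1)$-th good window after it. The number selected is $K\ge W/(8m)\ge4/\delta$, and they are separated by at least $m$ time steps.

Start the chain at $x$ with $V(x)\le8B$, and realise it using an independent sequence of coins which show heads with probability $\delta$. At the first visit to $C$ in a selected window, say at state $y$ and time $n$, toss the next coin and generate $\Phi_{n+m}$ directly. On heads draw it from $\nu_n$. On tails draw it from $(P^{n,n+m}(y,\cdot)-\delta\nu_n)/(1-\delta)$. At other times use the kernels $P_n$. This does not change the law of the state at the start of any selected window, or at time $L$.

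By (3) and (5), a given selected window contains no visit to $C$ with probability at most $8B\lambda^N\le1/8$. So the probability that at least $K/2$ of them contain no visit is at most $1/4$. The first $\lceil K/2\rceil$ coins all show tails with probability at most $e^{-2}$. Hence, with probability greater than $1/2$, some coin that is tossed shows heads.

If the first head occurs at time $n$, the conditional expectation of $g(\Phi_L)$ is $\nu_n(g_{n+m})\ge2\kappa$. Since $g\ge0$, we obtain $g_0(x)\ge\kappa$. □

**Proof of Theorem 2.4:** Propositions 5.3 and 6.1 verify the condition of Lemma 4.1, and $\lambda^L\le\lambda^N\le1/4$. Finally,

$$\frac{2L}{\kappa}=64L(1+z)^{2N}\le64\cdot193\,e\,T_0\Big(1+100\,\frac{\varepsilon T_0}N\Big)^{2N},$$

and $64\cdot193\,e<34000$. □

**Proof of Theorem 2.2:** Take $m=1$ and $p=1/N$, so that (13) becomes (9).

If $\varepsilon\le\delta/(200N^2)$, then $\varepsilon=\sup_n\|\pi_{n+1}-\pi_n\|$. By Lemma 3.1 the invariant laws satisfy (12), and Theorem 2.4 applies.

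If $\varepsilon>\delta/(200N^2)$, keep the constants (19). Now $z\ge1/(2\beta)$, so $(1+z)^2\ge1/\beta$. From (2),

$$\nu_n(g_{n+1})\ge\nu_n(C)\,\delta\,\nu_{n+1}(g_{n+2})\ge\beta\,\nu_{n+1}(g_{n+2}).$$

Throughout any window satisfying (20) we therefore have $\nu_n(g_{n+1})\ge\beta^N/2\ge2\kappa$. So at least half of the windows are good for one of $g$ and $1-g$. Proposition 6.1 and Lemma 4.1 complete the proof as before. □

## 7 Bounding the worst case from below

The chain for Theorem 2.3 is a clock. Condition (2) forces it to lose a step occasionally, so that its phase diffuses. A small periodic change in the kernel then holds the phase near one of two values.

**Proof of Theorem 2.3:** *The construction.* Let $M=8\ell$ be the largest multiple of $8$ with $\lambda^{-M}\le b$. Then $M\le N$. Also $64B\le b^2<\lambda^{-2(M+8)}$, so $N\le2M+17$. As $N\ge100$, we have $\ell\ge6$ and $M\ge N/3$. Put

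$$s=\delta\beta,\qquad q=\frac{s}{1-\beta}\le\frac13,\qquad v=\frac{\varepsilon M^2}{17}\le\frac1{17},\qquad r=M-2.$$

Define a triangular wave on $\mathbb Z$ by $w_y=y/\ell$ for $|y|\le\ell$ and $w_{y+2\ell}=-w_y$. Its period is $M/2$. Write $w^+,w^-$ for its positive and negative parts.

The states are $0,1,\dots,M-1$ and two further states $1',r'$. The transitions at time $n$ are as follows.

| From | To, with probability |
|---|---|
| $0$ | $1'$ with $\beta$; $\ 1$ with $1-\beta$ |
| $1'$ | $1'$ with $\beta$; $\ 1$ with $\delta-\beta$; $\ 2$ with $1-\delta$ |
| $2$ | $4$ with $q$; $\ 3$ with $1-q$ |
| $r$ | $0$ with $vw_n^+$; $\ r'$ with $vw_n^-$; $\ r+1$ with $1-v\lvert w_n\rvert$ |
| $r'$ | $r+1$ |
| any other $i$ | $i+1$ modulo $M$ |

Condition (2) holds with $C=\{0,1'\}$, where $\delta\nu_n$ puts mass $\beta$ at $1'$ and mass $\delta-\beta$ at $1$.

Let $t(x)$ be the largest number of steps in which these moves can first reach $C$ from $x$, with $t=0$ on $C$. Then $t\le M$, and every move from outside $C$ lowers $t$ by at least one. So $V=\lambda^{-t}$ satisfies $V\le b\le B$ and (1).

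The law $\pi_n$ is proportional to the mean numbers of visits made between returns to $0$ by the homogeneous chain with kernel $P_n$. Only two of these depend on $n$, namely $vw_n^-$ at $r'$ and $1-vw_n^+$ at $r+1$. From $n$ to $n+1$ they change by $v/\ell$ in total.

The passage from $0$ to $2$ takes $2+\sigma$ steps, where $\mathsf P(\sigma\ge j)=\delta\beta^j$ for $j\ge1$. The passage from $2$ to $4$ takes $2-\sigma'$ steps, where $\sigma'$ is Bernoulli with mean $q=\mathsf E\sigma$. So the mean return time is $M-vw_n\ge M-1$, and

$$\|\pi_{n+1}-\pi_n\|\le\frac{2v}{\ell(M-1)}\le\frac{17v}{M^2}=\varepsilon.$$

*The lag.* Start the chain at $r$. Let $0=t_0<t_1<\cdots$ be the times of its visits to $r$, and put $Y_k=t_k-kM$. Since $w_{t_k}=w_{Y_k}$, the sequence $Y$ is a Markov chain. From a point $y$ with $|y|<\ell$ it moves in two stages. It first takes one step towards zero with probability $v|y|/\ell$, and then adds an independent copy of $\sigma-\sigma'$.

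Define

$$u=\max\Big\{\frac1\ell,\ \frac12\log\Big(1+\frac v{24s}\Big)\Big\},\qquad\chi=(e^u-1)(1-e^{-u}),\qquad\Psi(y)=\cosh(uy).$$

For either value of $u$, the inequalities $\beta\le1/4$ and $s\ge\beta^2$ give $\beta e^u\le1/2$. For $\theta=\pm u$,

$$\mathsf Ee^{\theta(\sigma-\sigma')}=\Big(1+\frac{s(e^\theta-1)}{1-\beta e^\theta}\Big)\big(1+q(e^{-\theta}-1)\big)\le\exp\Big(\frac{q\chi}{1-\beta e^\theta}\Big)\le e^{3s\chi}.$$

So the second stage multiplies the mean of $\Psi$ by at most $e^{3s\chi}$. The first stage never increases $\Psi$. We claim that

$$\mathsf E[\Psi(Y_{k+1})\mid Y_k=y]-\Psi(y)\le(e^{3s\chi}-1)e^{u\ell/2},\qquad|y|<\ell. \tag{22}$$

This is immediate if $\Psi(y)\le e^{u\ell/2}$. That covers $|y|<\ell/2$. It also covers all $|y|<\ell$ when $u=1/\ell$, because $\cosh1<e^{1/2}$.

In the remaining case $|y|\ge\ell/2$ and $e^u-1\le v/(24s)$. Since $u\ell\ge1$,

$$1-\frac{\Psi(|y|-1)}{\Psi(y)}=(1-e^{-u})\,\frac{1-e^{-u(2|y|-1)}}{1+e^{-2u|y|}}\ge\frac{1-e^{-u}}4.$$

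The first stage therefore multiplies the mean of $\Psi$ by at most $1-v(1-e^{-u})/8\le e^{-3s\chi}$. The left side of (22) is then non-positive, and the claim follows.

Now $3s\chi\le3\beta e^u\le3/2$, so $e^{3s\chi}-1\le7s\chi$. Also $\chi\le u^2e^u\le u^2e^{u\ell/4}$, and $\Psi(\ell)-1\ge e^{u\ell}/6$. Stopping $Y$ when it leaves $(-\ell,\ell)$, we get from (22)

$$\mathsf P\Big(\max_{j\le k}|Y_j|\ge\ell\Big)\le42\,ksu^2e^{-u\ell/4}\le1500\,\frac{ks}{\ell^2}\,e^{-u\ell/8}. \tag{23}$$

The last step uses $x^2e^{-x/8}\le35$ for $x\ge0$. The bound in (23) is at most $1/8$ for

$$k=k_0:=\Big\lfloor\frac{\ell^2e^{u\ell/8}}{12000\,s}\Big\rfloor.$$

*Separating two chains.* Give the states $i$ and $i'$ the phase $i$. Define the lag at time $n$ to be $n+r$ minus the phase of $\Phi_n$, modulo $M$. It equals $Y_k$ at time $t_k$. Between $t_k$ and $t_{k+1}$ it stays within distance one of the interval with endpoints $Y_k$ and $Y_{k+1}$.

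By (23), with probability at least $7/8$ the lag lies in $[-\ell,\ell]$ up to time $t_{k_0}$, and on this event $t_{k_0}\ge k_0M/2$.

Start a second chain at $r-4\ell$. It moves deterministically to $r$, arriving at time $4\ell$. The kernels have period $4\ell$, so from then on it is a delayed copy of the first chain. With probability at least $7/8$, its lag lies in $[3\ell,5\ell]$ up to time $k_0M/2$.

The two intervals are disjoint modulo $M$. Hence the two laws are at distance at least $3/2$ for all $n\le k_0M/2$.

For a small absolute constant $c_1$, this range contains every integer $n\le c_1M^3s^{-1}e^{u\ell/8}$. This is clear if $k_0\ge1$. If $k_0=0$, then $M^3s^{-1}e^{u\ell/8}$ is bounded by an absolute constant, and only $n=0$ arises. Finally $M\ge N/3$, and

$$e^{u\ell/8}\ge\Big(1+\frac{\varepsilon N^2}{3672\,s}\Big)^{N/384}\ge\Big(1+\frac{\varepsilon N^2}{s}\Big)^{N/(384\cdot3672)}$$

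by Bernoulli's inequality. This proves (10). □

## 8 Bounding lazy chains without a small set

When the chain can hold at every state, the comparison in Section 5 can be made at each point separately.

**Proof of Theorem 2.5:** In place of (19), put

$$W=\lceil64H/\beta\rceil,\quad L=WH,\quad z=\frac1{2H}+\frac{32H\varepsilon}{\beta},\quad e^{-U/2}=\tfrac14(1+z)^{-H},\quad\kappa=\tfrac14e^{-U}.$$

Divide $[0,L)$ into $W$ windows of length $H$. Given $g:\mathsf X\to[0,1]$, write $g_n=P^{n,L}g$. After replacing $g$ by $1-g$ if necessary, at least half of the windows $[k,k+H)$ satisfy $\pi_k(g_{k+H}\ge1/2)\ge1/2$.

Apply Lemma 5.1 to $f=e^{-U}+(1-e^{-U})g$. One of these windows, $I=[k,k+H)$, has

$$\sum_{n\in I}d_n\le2U\Big(\frac1W+H\varepsilon\Big)\le\frac{\beta zU}{16}.$$

Let $S(x)=\sum_{n\in I}\varphi(f_{n+1}(x)/f_n(x))$. By (18) and the holding condition, $d_n\ge\beta\,\pi_n(\varphi(f_{n+1}/f_n))$.

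The measures $\pi_n$, $n\in I$, have a common minorant $\pi_*$ of mass at least $1-H\varepsilon/2\ge7/8$. Indeed, we may take the positive part of $\pi_k-\sum_{n\in I}(\pi_n-\pi_{n+1})^+$. Thus $\pi_*(S)\le zU/16$. Markov's inequality gives $\pi_*(S>zU/2)\le1/8$, and hence $\pi_k(S>zU/2)\le1/4$. The set

$$A=\{g_{k+H}\ge1/2\}\cap\{S\le zU/2\}$$

therefore has $\pi_k(A)\ge1/4$.

The tangent to $t\mapsto\varphi(e^t)$ at $\log(1+z)$ shows that $t\le\log(1+z)+\varphi(e^t)/z$ for all real $t$. So for $x\in A$ and $n\in I$,

$$\log f_{k+H}(x)-\log f_n(x)\le H\log(1+z)+U/2.$$

This gives $f_n(x)\ge2e^{-U}$, and hence $g_n(x)\ge e^{-U}$.

Start the chain at $x$ with $V(x)\le8B$. By (3), $V(\Phi_k)\le16B$ with probability at least $1/2$. By (14), the chain then visits $A$ during $I$ with conditional probability at least $1/2$. Optional stopping of the non-negative martingale $g_n(\Phi_n)$ gives $g_0(x)\ge\kappa$.

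Lemma 4.1 now applies. Since $L\le65H^2/\beta$,

$$\frac{2L}\kappa=128L(1+z)^{2H}\le128\cdot65\,e\,\frac{H^2}\beta\Big(1+32\,\frac{\varepsilon H}\beta\Big)^{2H},$$

and $128\cdot65\,e<23000$. □

## 9 Convergence without drift

We use the tail $\sigma$-field, in the tradition of Blackwell [4] and Orey [16].

**Proof of Theorem 2.6:** Work on path space. Let $\mathcal T_n=\sigma(\Phi_n,\Phi_{n+1},\dots)$ and $\mathcal T=\bigcap_n\mathcal T_n$.

By the Markov property, $\|\mu P^{0,n}-\mu'P^{0,n}\|$ is the norm of $\mathsf P_\mu-\mathsf P_{\mu'}$ restricted to $\mathcal T_n$. Apply the backward martingale theorem to the density of this measure with respect to $\mathsf P_\mu+\mathsf P_{\mu'}$. It shows that the norms converge to the norm on $\mathcal T$. So it suffices to prove that $\mathsf P_\mu(A)=\mathsf P_{\mu'}(A)$ for $A\in\mathcal T$.

Put $f_n(x)=\mathsf P_{n,x}(A)$, $Z_n=f_n(\Phi_n)$ and $a_n=\nu_n(f_{n+m})$. Under every initial law, $Z_n$ is a bounded martingale converging almost surely to $\mathbb 1_A$. By (11), on $\{\Phi_n\in C\}$,

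$$\begin{aligned}\mathsf E\big[|Z_{n+m}-Z_n|\,\big|\,\Phi_0,\dots,\Phi_n\big]&\ge\delta\,|a_n-Z_n|,\\ \mathsf E\big[|Z_{n+m+1}-Z_n|\,\big|\,\Phi_0,\dots,\Phi_n\big]&\ge\delta\beta\,|a_{n+1}-Z_n|.\end{aligned} \tag{24}$$

Consequently

$$\mathsf E_{\mu_0}\big[\mathbb 1_C(\Phi_n)\big(|a_n-\mathbb 1_A|+|a_{n+1}-\mathbb 1_A|\big)\big]\to0.$$

Since $\liminf_n\mathsf P_{\mu_0}(\Phi_n\in C)>0$, both $a_{n+1}-a_n$ and $\min(a_n,1-a_n)$ tend to zero. Hence $a_n$ converges to some $a\in\{0,1\}$.

Under $\mu$, let $\tau_1<\tau_2<\cdots$ be the times of the visits to $C$. The first inequality in (24) gives

$$\delta\,\mathsf E_\mu|a_{\tau_j}-Z_{\tau_j}|\le\mathsf E_\mu|Z_{\tau_j+m}-Z_{\tau_j}|\to0.$$

So $\mathbb 1_A=a$ almost surely under $\mu$, and likewise under $\mu'$. This proves the first assertion.

For the second, suppose that $C$ is reached almost surely from every $(k,x)$. It is then visited infinitely often, and we apply the first assertion from time $k$, with $\mu_0=\mu'=\pi$.

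Conversely, suppose that convergence holds, and let $A$ be the event of infinitely many visits to $C$. Then $\mathsf P_{k,x}(A)\ge\lim_nP^{k,n}(x,C)=\pi(C)>0$ for all $k,x$. Since $\mathsf P_{n,\Phi_n}(A)\to\mathbb 1_A$, the event $A$ has probability one. □

## 10 Bounding queues, annealing and adaptive algorithms

We first revisit the M/M/1 example of [11, Section 8]. This is the walk on $\mathbb Z_+$ which moves up with probability $1-a$, and otherwise moves down or stays at zero. For $a>1/2$ one has $V(x)=(a/(1-a))^{x/2}$, $\lambda=2\sqrt{a(1-a)}$ and $\beta=a$, and $\pi$ is geometric with ratio $(1-a)/a$. Theorem 2.1 gives the following values of $1/(1-\rho)$.

| $a$ | True value for the walk | Theorem 2.1 | Bound in [11, Section 8] |
|---|---|---|---|
| $2/3$ | 17.5 | 144.1 | 283 |
| $9/10$ | 2.5 | 4.1 | 36 |

The figures from Theorem 2.1 remain valid when the walk is replaced by any sequence of kernels with the same invariant law, drift inequality and holding probability at zero.

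In annealing, the target $\pi_n$ moves deliberately. In adaptive MCMC [18], the target $\pi$ is fixed, but step $n$ uses a kernel $Q_{\Gamma_n}$ whose index may depend on the whole past. Theorem 2.2 gives a bound in both settings.

**Proposition 10.1** *Let $\Phi_0=x$ with $V(x)\le B$, let $\mu_n$ be the law of $\Phi_n$, and let $0\le j\le n$.*

(i) *Under (1) and (2), with $T$ as in (9),*

$$\|\mu_n-\pi_n\|\le9e^{-j/T}+\sum_{i=n-j}^{n-1}\|\pi_{i+1}-\pi_i\|.$$

(ii) *Let $\{Q_\gamma\}$ be a measurable family of kernels which preserve $\pi$ and satisfy (1) and (2) with the same $V$, $C$, $\nu$ and constants. For any adaptive rule, let $e_i$ be the distance in $\|\cdot\|$ between the law of $(\Phi_i,\Gamma_i)$ and the product of its marginals. Then, with $T=34000N^3/(\delta\beta)$,*

$$\|\mu_n-\pi\|\le9e^{-j/T}+\sum_{i=n-j}^{n-1}e_i.$$

PROOF (i) Put $k=n-j$. By (3) and Lemma 3.1, $\mu_k(V)\le B$ and $\pi_k(V)\le B$. Integrating (7) gives $\|(\mu_k-\pi_k)P^{k,n}\|\le9e^{-j/T}$. The sum bounds $\|\pi_kP^{k,n}-\pi_n\|$ by telescoping.

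(ii) The deterministic kernels $P_i=\mathsf E[Q_{\Gamma_i}]$ preserve $\pi$ and satis fy (1) and (2). They obey $\|\mu_{i+1}-\mu_iP_i\|\le e_i$, and the drift again gives $\mu_k(V)\le B$. Apply Theorem 2.2 with $\varepsilon=0$, and telescope as in (i). □

Part (ii) shows that, for such a family, an adaptive algorithm converges whenever its current state and current index become asymptotically independent. The changes of kernel need not diminish. If the indices are generated independently of the chain, then every $e_i$ is zero and convergence is geometric.

## REFERENCES

[1] C. Avin, M. Koucký and Z. Lotker. Cover time and mixing time of random walks on dynamic graphs. *Random Structures Algorithms*, 52:576–596, 2018.

[2] P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.*, 15:700–738, 2005.

[3] W. Bednorz. The Kendall's theorem and its application to the geometric ergodicity of Markov chains. arXiv:1301.1481, 2013.

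[4] D. Blackwell. Finite non-homogeneous chains. *Ann. of Math.*, 46:594–599, 1945.

[5] S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

[6] R. Douc, E. Moulines and J. S. Rosenthal. Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Ann. Appl. Probab.*, 14:1643–1665, 2004.

[7] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, 2011.

[8] I. Kontoyiannis and S. P. Meyn. Geometric ergodicity and the spectral gap of non-reversible Markov chains. *Probab. Theory Related Fields*, 154:327–339, 2012.

[9] A. Lau and K. Yano. The law of large numbers for time-inhomogeneous Markov chains under general conditions. arXiv:2603.17422, 2026.

[10] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer-Verlag, London, 1993.

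[11] S. P. Meyn and R. L. Tweedie. Computable bounds for geometric convergence rates of Markov chains. *Ann. Appl. Probab.*, 4:981–1011, 1994.

[12] J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.*, 17:101–134, 1964.

[13] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

[14] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Automat. Control*, 54:2506–2517, 2009.

[15] R. I. Oliveira. Mixing and hitting times for finite Markov chains. *Electron. J. Probab.*, 17, 2012.

[16] S. Orey. *Lecture Notes on Limit Theorems for Markov Chain Transition Probabilities.* Van Nostrand Reinhold, London, 1971.

[17] Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *J. Theoret. Probab.*, 28:488–519, 2015.

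[18] G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44:458–475, 2007.

[19] J. S. Rosenthal. Minorization conditions and convergence rates for Markov chain Monte Carlo. *J. Amer. Statist. Assoc.*, 90:558–566, 1995.

[20] L. Saloff-Coste and J. Zúñiga. Convergence of some time inhomogeneous Markov chains via spectral techniques. *Stochastic Process. Appl.*, 117:961–979, 2007.

[21] L. Saloff-Coste and J. Zúñiga. Merging for time inhomogeneous finite Markov chains, Part I: Singular values and stability. *Electron. J. Probab.*, 14:1456–1494, 2009.

[22] H. Thorisson. *Coupling, Stationarity, and Regeneration.* Springer, New York, 2000.
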